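\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Csp}{C_\text{sp}}
\newcommand{\Cnb}{C_\text{nb}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\title{Complexity bounds for hierarchical matrix algorithms with large sparsity constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The known bounds for multiplying, factorizing, and inverting hierarchical matrices are quadratic in the sparsity constant of the block tree. We study how far this exponent can be lowered.

For block trees describing systems with many components, the nearfield of a matrix product contains the ternary product of three-dimensional arrays. We prove that regrouping products and using fast bilinear algorithms cannot compute this nearfield with an exponent below $2$. Any algebraic algorithm that reproduces the nearfield of the standard multiplication, LR factorization, or triangular inversion on these trees has exponent at least $\theta-2$, where $\theta\in[3,4)$ is the exponent of the ternary product.

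The largest possible saving is therefore $4-\theta$. We attain a fixed fraction of it, at the price of higher powers of rank and depth, by a randomized multiplication with exact nearfield and blockwise quasi-optimal expected error. It applies to a class of balanced trees that includes the trees above, multilevel BLR trees, and the standard trees for uniform grids. In this class, the exponent drops to $1.536$ if the exact product has the prescribed local rank.
\end{abstract}

\section{Introduction}

A hierarchical matrix, or $\mathcal H$-matrix \cite{HA99,GH03}, of dimension $n$ consists of blocks of rank at most $k$ and a small dense remainder, the nearfield. The cost of arithmetic in this format also depends on the depth $p$ of the cluster tree and on the sparsity constant $\Csp$, the largest number of blocks sharing a row or column cluster.

The estimate of Grasedyck and Hackbusch \cite{GH03} for the multiplication is cubic in $\Csp$. B\"orm \cite{BO19}, see also \cite{BO17}, reduced it to
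\begin{equation}\label{eq:boerm}
  \OO\bigl(\Csp^2\,k^2(p+1)^2\,n\bigr)
\end{equation}
and proved that this bound also covers the LR factorization, the inversion of both triangular factors, and the product of these inverses. He pointed to formats like multilevel block low-rank (MBLR) matrices \cite{ABLM19}. There $\Csp$ grows like a power of $n$, so its exponent determines the order of complexity.

A dense matrix cut into $k\times k$ blocks has $\Csp=n/k$. This example suggests the exponent $2$ for classical arithmetic and $\omega-1$ for fast arithmetic, where $\omega\le 9/4$ \cite{OA26} is the exponent of matrix multiplication. Jeannerod, Mary, Pernet, and Roche \cite{JMPR19} have reached $\omega-1$ for flat BLR matrices with the optimal block size. We know of no earlier lower bound on the exponent beyond the dense example.

We show that a second operation is hidden in $\HH$-matrix arithmetic, the \emph{ternary product}
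\begin{equation}\label{eq:ternary}
  T_{ilx}=\sum_j U_{ijx}V_{ijl}W_{jlx}
\end{equation}
of Mesner and Bhattacharya \cite{MB90}. If all indices take $N$ values, its cost is $N^{\theta+o(1)}$ with an exponent $\theta\in[3,4]$. The hyperclique hypothesis \cite{LVW18} predicted that $N^4$ operations are essentially necessary, and tensor network algorithms cannot do better \cite{AKK22}. The hypothesis was refuted in 2026 \cite{ALPPW26,CIMY26,FI26}, and $\theta<4$ is now known \cite{ALPPW26}. The value of $\theta$ is open.

Our first aim is to obtain lower bounds. They concern algorithms that return the exact nearfield, as the standard multiplication and the best approximation \cite{DHM19} do. On the block trees of systems with many components,
\begin{equation*}
  \Csp^2\,k\,n/512\quad\text{multiplications}
\end{equation*}
are needed by every \emph{consistent} circuit for the nearfield of a product (Theorem~\ref{th:consistent}). This class allows products to be regrouped, batched, and evaluated by any bilinear algorithm, so the bound would hold even if $\omega=2$. Without this restriction, the exponent of $\Csp$ is at least $\theta-2$, and this is true for each of the operations analyzed in \cite{BO19} (Theorem~\ref{th:general}).

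Our second aim is a converse. For \emph{local} block trees, which include system trees, MBLR trees, and the standard trees for uniform grids, we construct a randomized multiplication with exact nearfield and blockwise quasi-optimal expected error (Theorem~\ref{th:mul}). If we admit fixed powers of $k$ and $p+1$, the best exponent $\gamma_*$ of $\Csp$ for this task on system trees satisfies
\begin{equation*}
  \tfrac38\,(4-\theta)\;\le\;2-\gamma_*\;\le\;4-\theta .
\end{equation*}
For the other local trees we save at least $\frac3{16}(4-\theta)$. For flat BLR factors on system trees, the exponent is exactly $\theta-2$.

The products in our lower bounds cannot be stored without truncation, and this is unavoidable: if the exact product has local rank $k$ on a local tree, the exponent $1.536$ suffices (Theorem~\ref{th:exact}). For the main step of that algorithm, consistent circuits cannot go below $3/2$, even on the standard trees (Theorem~\ref{th:vectors}).

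Our upper bounds are asymptotic and assume exact arithmetic. We do not decide whether the exponent $2$ can be lowered for \emph{all} sparse block trees.

\section{Definitions}

We write $[N]:=\{0,\ldots,N-1\}$. The numbers $k$, $m$, and $q$ are powers of two, and $n=2^pk$. The \emph{cluster tree} arises from $[n]$ by repeated bisection. Its level $\ell\le p$ consists of $2^\ell$ intervals, the \emph{clusters}, of length $b_\ell:=n/2^\ell$.

A \emph{block tree} is built from the pair $([n],[n])$ by splitting a pair into the four pairs of sons unless it is \emph{admissible} or lies on level $p$. All pairs encountered are called \emph{blocks}. Diagonal blocks are never admissible. These trees satisfy the assumptions under which (\ref{eq:boerm}) is proved.

An \emph{$\HH$-matrix of local rank $k$} is given by a factorization $AB^*$ with $k$ columns for every admissible leaf and by $k^2$ entries for every inadmissible leaf. We call these numbers its \emph{coefficients}. The inadmissible leaves form the \emph{nearfield}.

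\begin{definition}[System tree]
Let $n=mq$ with $m\ge2$ and $q\ge mk$. The index $cq+\xi$ with $c\in[m]$ and $\xi\in[q]$ has \emph{component} $c$ and \emph{position} $\xi$. In the \emph{system tree}, a pair of clusters is admissible if they have no position in common.
\end{definition}

This tree describes $m$ coupled equations on an interval, ordered by components, with a weakly admissible (HODLR) matrix for each pair of components. We have $\Csp=2m$.

\begin{definition}[Local block tree]
A block tree is \emph{$m$-local} with constant $\Cnb$ if all its leaves lie on levels $\ell\ge\log_2m$ and if the clusters on each of these levels are partitioned into \emph{groups} of $m$ clusters with the following properties:
\begin{itemize}
\item If $\ell>\log_2 m$, the fathers of the members of a group belong to one group.
\item Every group is linked to at most $\Cnb$ groups. Here two groups are \emph{linked} if some block has one cluster in each of them.
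\end{itemize}
The groups are \emph{complete} if every pair of clusters from the same group is a block.
\end{definition}

We identify a group with the union of its clusters and treat $\Cnb$ as a constant. Ancestors of linked groups are linked, and $\Csp\le\Cnb m$. In the following examples we also have $\Csp\ge m$.

In a system tree, clusters with the same positions form a group. The groups are complete, and $\Cnb=2$.

In an MBLR tree, $(t,s)$ is admissible if $t\ne s$ and the level is a multiple of $\log_2m$. Clusters with the same ancestor $\log_2m$ levels up form a group, and $\Cnb=1$.

In the standard tree for a uniform grid, the clusters correspond to the boxes obtained by bisecting $[0,1]^d$ along the coordinates in cyclic order. A pair is admissible if $\operatorname{diam}(t)\le\eta\operatorname{dist}(t,s)$, where $\eta\le1$. We let $m:=2^{d\lfloor\log_2(1/\eta)\rfloor}$, assume $n\ge mk$, and use the same groups as for MBLR trees. The diameter of the group of $t$ then lies between $\operatorname{diam}(t)/(2\eta)$ and $\operatorname{diam}(t)/\eta$. The upper bound makes the groups complete, and the lower bound shows that $\Cnb$ depends only on $d$.

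\section{Basic operations}

\paragraph{Matrix products}
Let $\omega(a,b,c)$ be the exponent for multiplying real $N^a\times N^b$ and $N^b\times N^c$ matrices. It is symmetric and homogeneous, and $\omega=\omega(1,1,1)$. It is attained up to any $\epsilon>0$ by \emph{bilinear} algorithms, which multiply linear forms in the first factor by linear forms in the second and combine the results linearly \cite{BCS97}. We use the bounds
\begin{equation}\label{eq:rect}
  \omega(1,a,1)\le
  \begin{cases}
    2&\text{if }a\le1/2,\\
    1+a+\frac1{4a}&\text{otherwise,}
  \end{cases}
\end{equation}
proved in \cite{ABZ26,UZ26} by extending \cite{OA26}.

\paragraph{Ternary products}
A \emph{circuit} is a fixed sequence of additions, subtractions, and multiplications applied to variables and real constants. We define $\theta$ as the infimum of all $\theta'$ such that (\ref{eq:ternary}), with all indices in $[N]$, has circuits of size $\OO(N^{\theta'})$. We let $\delta:=4-\theta\le1$.

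If all entries of $V$ equal one, (\ref{eq:ternary}) consists of $N$ independent matrix products. The rank of this bilinear map is at most twice the size of any circuit for it, and it is at least $N\cdot N^\omega$ by Sch\"onhage's asymptotic sum inequality \cite[Chapters~14 and~15]{BCS97}. Hence
\begin{equation}\label{eq:delta}
  \delta\le3-\omega .
\end{equation}

\paragraph{Consistent circuits}
We can evaluate a circuit using the commutative and distributive laws while keeping track of the brackets in products of variables. Formally, we evaluate it in the free commutative, non-associative real algebra with unit. Every value is then a linear combination of bracketed \emph{words}, and $(ab)c$ and $(ac)b$ are different words. Dropping the brackets gives the usual polynomial.

\begin{definition}[Consistent circuit]
A circuit is \emph{consistent} if every word with a non-zero coefficient in an output becomes, without its brackets, a monomial with a non-zero coefficient in the polynomial of this output.
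\end{definition}

So a consistent circuit may create wrong terms and cancel them, as long as it does not cancel them against differently bracketed ones.

Every circuit without subtractions and negative constants is consistent. This covers the computation of the nearfield by the standard multiplication, and every other way of regrouping and batching the dense matrix products involved. A bilinear algorithm is valid in any real algebra, associative or not. Replacing dense products by bilinear algorithms therefore changes no coefficient of any word in the outputs and preserves consistency.

The next proof adapts the flattening argument used in \cite{AKK22} for tensor networks, where all terms are bracketed alike.

\begin{lemma}[Consistent ternary products]\label{le:terms}
A consistent circuit for a collection of ternary products, with arbitrary index ranges and disjoint sets of variables, contains at least as many multiplications as the products have terms $U_{ijx}V_{ijl}W_{jlx}$.
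\end{lemma}
\begin{proof}
For every multiplication $g$, let $Q_g$ be the product of the linear parts of its two operands. By induction over the circuit, the quadratic part of every value is a linear combination of the $Q_g$, and the cubic part has the form $\sum_gQ_gf_g$ with linear forms $f_g$.

Consider the matrix $\Gamma$ with a row for every quadratic monomial $ab$ and a column for every pair of a variable $c$ and an output. Its entry is the coefficient of the word $(ab)c$ in this output. Every column is a linear combination of the coefficient vectors of the $Q_g$, so the rank of $\Gamma$ is at most the number of multiplications.

By consistency, every non-zero entry of $\Gamma$ belongs to a term $U_{ijx}V_{ijl}W_{jlx}$ of an output $T_{ilx}$. Any two of these three variables determine $(i,j,l,x)$, and so does any one of them together with the output. Hence no row or column of $\Gamma$ has more than one non-zero entry, and the rank equals the number of these entries. Since the circuit is correct, every term contributes at least one.
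\end{proof}

\section{Test problems for $\HH$-matrix algorithms}\label{se:test}

Consider (\ref{eq:ternary}) with $i,j\in[N]$, $l\in[N']$, and $x\in[M]$, where $N'\le M$. We let $V_{ijy}:=0$ for $y\ge N'$ and define two matrices by
\begin{align}\label{eq:XY}
  X_{(i,x),(j,y)}&:=U_{ijx}V_{ijy},&
  Y_{(j,y),(l,z)}&:=\begin{cases}W_{jlz}&\text{if }y=l,\\0&\text{otherwise}\end{cases}
\end{align}
for $x,y,z\in[M]$. Only $y=l$ contributes to their product, so
\begin{equation}\label{eq:diag}
  (XY)_{(i,x),(l,x)}=T_{ilx}.
\end{equation}

Let $k=\kappa^2$ be a power of four, and let $\kappa$ divide $N$ and $N'$. We call the set of all pairs $(i,x)$ with the same value of $\lfloor i/\kappa\rfloor$ a \emph{bundle}. For fixed $i$ and $j$, the submatrix of $X$ is an outer product of two vectors, and the same holds for $Y$ with fixed $j$ and $l$. The submatrix of $X$ or $Y$ for a pair of bundles therefore has a factorization with $k$ columns. Every entry of the factors is $0$, $1$, or an entry of $U$, $V$, or $W$.

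Now take a system tree with $m\ge4$ and choose
\begin{equation*}
  N=N':=\kappa m/4,\qquad M:=q/\kappa .
\end{equation*}
We give the pair $(i,x)$ the component $\lfloor i/\kappa\rfloor$ and the position $\kappa x+(i\bmod\kappa)$. Then $X$ and $Y$ have dimension $n/4$, and the bundles are the components. Every admissible leaf lies within one pair of components, so we obtain its factors by restriction. The positions of $(i,x)$ and $(l,x)$ lie in the same dyadic interval of length $\kappa\le k$, so all entries (\ref{eq:diag}) belong to the nearfield.

We split $n\times n$ matrices into $4\times4$ submatrices of equal size. Let $E_{ab}(S)$ denote the matrix with $S$ in place $(a,b)$ and zeros elsewhere. The following inputs are the usual ones for reducing dense products to triangular problems, cf.\ \cite[Chapter~16]{BCS97}. All of them have local rank $k$.

\paragraph{Multiplication}
We have $E_{13}(X)\,E_{32}(Y)=E_{12}(XY)$.

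\paragraph{LR factorization}
We have
\begin{equation*}
  I+E_{21}(X)-E_{13}(Y)=\bigl(I+E_{21}(X)\bigr)\bigl(I-E_{13}(Y)+E_{23}(XY)\bigr).
\end{equation*}

\paragraph{Triangular inversion}
For lower and upper triangular matrices we use
\begin{align*}
  \bigl(I-E_{32}(X)-E_{21}(Y)\bigr)^{-1}&=I+E_{32}(X)+E_{21}(Y)+E_{31}(XY),\\
  \bigl(I-E_{12}(X)-E_{23}(Y)\bigr)^{-1}&=I+E_{12}(X)+E_{23}(Y)+E_{13}(XY).
\end{align*}

\paragraph{Triangular multiplication}
We have
\begin{equation*}
  \bigl(I+E_{13}(X)\bigr)\bigl(I+E_{32}(Y)\bigr)=I+E_{13}(X)+E_{32}(Y)+E_{12}(XY).
\end{equation*}
The algorithm in \cite{BO19} also uses the inverses of the two factors, which we obtain by changing the signs of $X$ and $Y$.

\medskip
In each of these five \emph{test problems}, the nearfield of the exact result contains $T$.

\begin{lemma}[Standard algorithms]\label{le:standard}
If truncation leaves matrices of rank at most $k$ unchanged, the algorithms ``addmul'', ``lrdecomp'', ``linvert'', ``rinvert'', and ``lrinvert'' of \cite{BO19} return the exact nearfield for the respective test problems.
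\end{lemma}
\begin{proof}
The algorithm ``addmul'' splits a product exactly into low-rank updates and does not truncate in inadmissible leaves of the target. Its nearfield is therefore always exact.

The other four algorithms consist of calls to ``addmul'' and of solves, factorizations, inversions, and products with diagonal blocks inside a single component. In the test problems, these diagonal blocks are identity matrices. Apart from the product of $X$ and $Y$, every product of quarters or of their submatrices formed by ``addmul'' has a zero factor and leaves its target unchanged. Errors thus arise only in the admissible leaves of the quarter containing $XY$, and they stay there.
\end{proof}

\section{Lower complexity bounds}

We first show that fast matrix multiplication alone does not improve the exponent in (\ref{eq:boerm}).

\begin{theorem}[Consistent multiplication]\label{th:consistent}
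Consider a system tree with $m\ge8$, where $k$ is a power of four. Every consistent circuit that computes the nearfield of the product of two $\HH$-matrices of local rank $k$ from their coefficients contains at least $\Csp^2kn/512$ multiplications.
\end{theorem}
\begin{proof}
We insert the coefficients of $E_{13}(X)$ and $E_{32}(Y)$, regard the entries of $U,V,W$ as variables, and keep only the outputs (\ref{eq:diag}). Every coefficient is $0$, $1$, or a variable, except for the nearfield entries of $X$. These take at most $(m/4)^2qk=mkn/16$ additional multiplications.

The new circuit is consistent. Indeed, the substitution maps words to words or to zero. Every word in a new output is therefore the image of a word whose monomial occurs in the original output polynomial. That polynomial has non-negative coefficients, so the image of the monomial does not cancel.

The ternary product has $N^3M=m^2kn/64$ terms. By Lemma~\ref{le:terms}, the original circuit contains at least
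\begin{equation*}
  \frac{m^2kn}{64}-\frac{mkn}{16}\ge\frac{m^2kn}{128}=\frac{\Csp^2kn}{512}
\end{equation*}
multiplications.
\end{proof}

For $k=1$ and $q=m$, the factors have only $\OO(n^{3/2}\log n)$ coefficients, yet $n^2/128$ multiplications are needed.

Next we admit all \emph{algebraic algorithms}: they may use the four arithmetic operations, square roots, comparisons, real constants, and random numbers. For $k=1$ this includes the algorithms of Lemma~\ref{le:standard}, whose truncations reduce to $2\times2$ eigenvalue problems.

\begin{theorem}[Algebraic algorithms]\label{th:general}
Fix one of the five test problems. Assume that an algebraic algorithm returns the exact nearfield of each instance with probability at least $1/2$, and that it takes
\begin{equation*}
  \OO\bigl(\Csp^\gamma\,k^c(p+1)^c\,n\bigr)
\end{equation*}
operations on all system trees, with constants $\gamma$ and $c$. Then $\gamma\ge\theta-2$. This remains true if the algorithm also receives the factorizations of $X$ and $Y$ for all pairs of components.
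\end{theorem}
\begin{proof}
Let $k=1$ and $q=m=4N$. Including the preparation of the input, the algorithm computes a ternary product with indices in $[N]$ in $s=\OO(N^3+N^{\gamma+2}\log^cN)$ operations. We turn it into a circuit by Strassen's method for removing divisions \cite{ST73}.

By Fubini's theorem, we can fix the random numbers so that the result is correct for a set of inputs $(U,V,W)$ of positive measure. There are finitely many computation paths. The inputs that follow a given path and give the correct result form a semialgebraic set, so one of these sets contains an open ball. We shrink the ball, one operation at a time, until every radicand is positive on it or vanishes identically. Then all intermediate results are analytic on the ball.

We expand them at its center and keep the homogeneous parts of degree at most three. For each operation, these parts can be computed from those of the operands by $\OO(1)$ additions and multiplications. Since $T$ is a homogeneous cubic polynomial, the cubic part of its expansion at any point is $T$ itself. We obtain a circuit of size $\OO(s)$, and therefore $\theta\le\max\{3,\gamma+2\}$. Finally, $\gamma\ge1$ holds because the algorithm has to compute $N^3$ distinct new values.
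\end{proof}

A weaker bound holds for all trees with complete groups, in particular for the standard ones. It concerns the product with multiple vectors, on which the $\HH$-matrix multiplication is based.

\begin{theorem}[Multiple vectors]\label{th:vectors}
Consider an $m$-local block tree with complete groups, where $m$ and $k$ are powers of four and $n\ge m^{3/2}k$. Every consistent circuit that multiplies an $\HH$-matrix of local rank $k$ by an $n\times mk$ matrix contains at least $(m^{3/2}-\Cnb m)kn$ multiplications.
\end{theorem}
\begin{proof}
We use (\ref{eq:XY}) with $N:=\kappa m$ and $N'=M:=\kappa\sqrt m$. Then $X$ has $m$ bundles of size $k\sqrt m$, the matrix $Y$ has $mk$ columns, and the ternary product has $k^2m^3$ terms.

The level with $b_\ell=k\sqrt m$ has $n/(m^{3/2}k)$ groups. For each of them we take a copy of $X$ and $Y$ with its own variables and identify the bundles with its clusters. Since the groups are complete, the direct sum of the copies of $X$ is an $\HH$-matrix of local rank $k$. Its nearfield takes at most $\Cnb mkn$ multiplications to set up.

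Multiplying by the stacked copies of $Y$ yields ternary products with a total of $m^{3/2}kn$ terms. Consistency is preserved as in Theorem~\ref{th:consistent}, and Lemma~\ref{le:terms} completes the proof.
\end{proof}

\section{Complexity of the fast $\HH$-matrix multiplication}

From now on the block tree is $m$-local. We write $\lesssim$ for estimates that hold up to a factor $\OO(m^\epsilon)$ for every $\epsilon>0$.

A \emph{layer} of level $\ell\ge\log_2m$ is a matrix that is given as an outer product of two vectors on every block of this level and vanishes outside these blocks. An $\HH$-matrix is a sum of at most $k(p+1)$ layers, since an inadmissible leaf can be split into its $k$ columns.

An \emph{array} of block size $b$ is a matrix $(u_{ij}v_{ij}^*)_{i,j\in[m]}$ with $u_{ij},v_{ij}\in\mathbb R^b$. A layer consists of one array for each pair of linked groups.

\begin{lemma}[Arrays]\label{le:array}
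Let $\sigma:=5-2\sqrt3<1.536$. An array of block size $b$ can be multiplied by an $mb\times m$ matrix in $\lesssim m^\sigma\cdot mb$ operations. For every power of two $H\le m$, this is also possible in
\begin{equation*}
  \lesssim\bigl(m^{\omega-1}H+m^2H^{-\delta}\bigr)\,mb\quad\text{operations.}
\end{equation*}
\end{lemma}
\begin{proof}
We have two methods. The first forms all entries of the array and computes one product with dimensions $mb,mb,m$.

The second stacks factors, as in \cite{JMPR19}. For every $j$, it multiplies the $m\times b$ matrix with rows $v_{ij}^*$ by the $j$-th block row of the input. For every $i$, it then multiplies the $b\times m$ matrix with columns $u_{ij}$ by the $m\times m$ matrix of the results belonging to $i$. These are $2m$ products with dimensions $m,b,m$ in some order.

Let $b=m^\beta$ with $\beta\le1/2$. By (\ref{eq:rect}), the two costs divided by $mb$ have exponents at most
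\begin{equation*}
  (1+\beta)\,\omega\bigl(1,\tfrac1{1+\beta},1\bigr)-1-\beta\le1+\frac{(1+\beta)^2}4
  \qquad\text{and}\qquad 2-\beta .
\end{equation*}
The first bound increases, the second decreases, and both equal $\sigma$ for $\beta=2\sqrt3-3$. Rounding $\beta$ up to a finite grid makes the constants independent of $\beta$. For $b>\sqrt m$ we use the second method and cut $b$ into pieces of length about $\sqrt m$, which gives the exponent $3/2$.

For the second claim, the first method takes $\lesssim b^2m^\omega$ operations, which suffices if $b<H$. If $b\ge H$, we cut the products of the second method into square products of size $H$. By (\ref{eq:delta}), this takes $\lesssim m^3bH^{\omega-3}\le m^3bH^{-\delta}$ operations.
\end{proof}

An $\HH$-matrix or its transpose can therefore be applied to $\OO(mk)$ vectors in
\begin{equation}\label{eq:eval}
  \lesssim m^\sigma k^2(p+1)\,n\quad\text{operations.}
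\end{equation}
Both methods are consistent. Among consistent circuits, Theorem~\ref{th:vectors} leaves room to lower this exponent by less than $0.036$.

If no truncation is needed, we can combine (\ref{eq:eval}) with the peeling method of Lin, Lu, and Ying \cite{LLY11}, using a coloring as in \cite{LM24}.

\begin{theorem}[Representable products]\label{th:exact}
Let $X$, $Y$, and $XY$ have local rank $k$ on an $m$-local block tree. From the coefficients of $X$ and $Y$, those of $XY$ can be computed with probability one in $\OO(m^{1.536}k^2(p+1)^2n)$ operations.
\end{theorem}
\begin{proof}
We treat the levels from coarse to fine. On level $\ell$, let $D$ be the difference between $XY$ and the $\HH$-matrix of its leaves on coarser levels. The matrix $D$ vanishes outside the blocks of level $\ell$, and we can apply $D$ and $D^*$ at the cost (\ref{eq:eval}).

We color the groups greedily with at most $\Cnb^2$ colors so that two groups linked to a common group have different colors. A cluster is labeled by the color of its group and its number within the group. Blocks with the same row cluster then have different column labels, and vice versa.

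For each cluster $t$ we draw independent standard Gaussian $b_\ell\times k$ matrices $\Omega_t$ and $\Psi_t$. We reserve $k$ columns for each label and place $\Omega_t$ in the rows of $t$ and the columns of its label. Applying $D$ to these $\OO(mk)$ vectors yields $S\Omega_r$ for every block $(t,r)$ of the level, where $S:=(XY)|_{t\times r}$. In the same way, $D^*$ yields $\Psi_t^*S$.

If $(t,r)$ is a leaf, there is a full-rank factorization $S=PQ^*$ with at most $k$ columns. With probability one, $\Psi_t^*P$ is injective and $Q^*\Omega_r$ is surjective. Let $C:=\Psi_t^*S\Omega_r$, and find $C^-$ with $CC^-C=C$ by Gaussian elimination. Cancelling the injective and the surjective factor gives $Q^*\Omega_rC^-\Psi_t^*P=I$, so
\begin{equation*}
  S=(S\Omega_r)\,C^-\,(\Psi_t^*S).
\end{equation*}
These reconstructions take $\OO(mk^2n)$ operations per level. Summing over the levels completes the proof.
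\end{proof}

For general products, peeling would carry the truncation errors of coarse blocks into finer ones. We avoid this by computing the samples of every block exactly, and this is where the ternary product is needed. Let
\begin{equation}\label{eq:gamma}
  \gamma:=\begin{cases}
    2-(3-\omega)\dfrac{4-\theta}{5-\theta}&\text{for system trees,}\\[2ex]
    2-(3-\omega)\dfrac{4-\theta}{7-\theta}&\text{for other local trees.}
  \end{cases}
\end{equation}
Since $\omega\le9/4$ and $\theta\ge3$, the saving $2-\gamma$ is at least $\frac38\delta$ or $\frac3{16}\delta$, respectively.

\begin{lemma}[Sampling a product]\label{le:sample}
Let $X$ and $Y$ be layers, and let a vector $z_r\in\mathbb R^r$ be given for every cluster $r$ on a level $\ell\ge\log_2m$. The vectors $(XY)|_{t\times r}z_r$ for all blocks $(t,r)$ on this level can be computed by a circuit of size $\lesssim m^\gamma n$.

If the tree is a system tree, both layers have level $\log_2m$, and $\ell>\log_2m$, size $\lesssim m^{\theta-2}n$ suffices.
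\end{lemma}
\begin{proof}
Let $\delta':=\delta$ for system trees and $\delta':=\delta/3$ otherwise. We prove the bound
\begin{equation}\label{eq:H}
  \lesssim\bigl(m^{\omega-1}H+m^2H^{-\delta'}\bigr)\,n
\end{equation}
for every power of two $H\le m$. Choosing $H$ within a factor of two of $m^{(3-\omega)/(1+\delta')}$ then gives (\ref{eq:gamma}).

Let $\ell_X$ and $\ell_Y$ be the levels of the layers, and let
\begin{equation*}
  \lambda:=\min\{\ell,\max\{\ell_X,\ell_Y\}\},\qquad B:=b_\lambda .
\end{equation*}
A block $(t,r)$ of level $\ell$ lies in a pair $(I,J)$ of linked groups of level $\lambda$. One of the layers has level at least $\lambda$, so only groups $K$ of level $\lambda$ linked to $I$ or $J$ contribute to
\begin{equation*}
  (XY)|_{I\times J}=\sum_KX|_{I\times K}\,Y|_{K\times J}.
\end{equation*}
There are $\OO(n/(mB))$ such triples $(I,K,J)$. We fix one of them and prove (\ref{eq:H}) for its contribution, with $mB$ in place of $n$.

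\emph{Case 1:} $\lambda=\ell$. We collect the vectors $z_r$ of $J$ in a block-diagonal $mB\times m$ matrix and apply first $Y|_{K\times J}$ and then $X|_{I\times K}$. For a layer of level at most $\lambda$, such a restriction is an array of block size $B$. For a layer of level $\ell'>\lambda$, it consists of $\OO(B/b_{\ell'})$ arrays of block size $b_{\ell'}$. Lemma~\ref{le:array} gives the bound.

\medskip
In the remaining cases $\lambda<\ell$ holds, and both restrictions are arrays of block size $B$, say $(u_{ij}v_{ij}^*)$ and $(\tilde u_{jl}\tilde v_{jl}^*)$. For an index $x\in I$, let $i(x)\in[m]$ number the cluster of $I$ containing it. For a cluster $r\subseteq J$ of level $\ell$, define $l(r)\in[m]$ in the same way. We have to compute
\begin{equation}\label{eq:sample}
  \sum_{j\in[m]}u_{i(x)j}(x)\,G_{i(x)\,j\,l(r)}\,F_{jr},\qquad
  G_{ijl}:=v_{ij}^*\tilde u_{jl},\qquad
  F_{jr}:=(\tilde v_{j\,l(r)}|_r)^*z_r,
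\end{equation}
whenever $x$ and $r$ belong to linked groups $I'\subseteq I$ and $J'\subseteq J$ of level $\ell$. All numbers $F_{jr}$ together take $\OO(m^2B)$ operations.

There are $\OO(B/b_\ell)$ pairs $(I',J')$. We split each of them into $b_\ell$ \emph{slices}. A slice consists of $m$ rows, one from each cluster of $I'$, and of all $m$ clusters of $J'$. This makes $\OO(B)$ slices.

\emph{Case 2:} $\lambda<\ell$ and $B<H$. For each slice, we form its $m$ rows of $X|_{I\times K}$ and its $m$ vectors $Y|_{K\times r}z_r$. Given $F$, every entry takes one multiplication. The product of the resulting $m\times mB$ and $mB\times m$ matrices takes $\lesssim Bm^\omega$ operations. The total is $\lesssim B^2m^\omega\le m^{\omega-1}H\cdot mB$.

\emph{Case 3:} $\lambda<\ell$ and $B\ge H$. We obtain $G$ from $m$ products with dimensions $m,B,m$. As in Lemma~\ref{le:array}, they take $\lesssim m^3BH^{-\delta}$ operations.

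Call a slice \emph{simple} if the maps $x\mapsto i(x)$ and $r\mapsto l(r)$ are injective on it. For a simple slice $w$, let $U_{ijw}:=u_{ij}(x)$ if $x$ is its row with $i(x)=i$, and let $W_{jlw}:=F_{jr}$ if $r$ is its cluster with $l(r)=l$. Missing entries are zero. Then (\ref{eq:sample}) becomes the ternary product
\begin{equation*}
  \sum_jU_{ijw}G_{ijl}W_{jlw}.
\end{equation*}
We cut all four index ranges into pieces of length $H$. For $\OO(B)$ simple slices, this takes
\begin{equation}\label{eq:simple}
  \lesssim(m/H)^3(B/H)\,H^\theta=m^3BH^{-\delta}\quad\text{operations.}
\end{equation}
In a system tree, the members of a group lie in different components, so all slices are simple and (\ref{eq:H}) follows. In the situation of the last claim of the lemma, we have $B=q\ge m$. We can choose $H=m$, only the present case occurs, and the exponent is $2-\delta=\theta-2$.

For other local trees, let $\mu:=\lceil H^{\delta/3}\rceil=\OO(m^{1/3})$. From each slice we remove packets of $\mu$ rows with the same value of $i(x)$, as long as there are any. For such a packet, (\ref{eq:sample}) is the product of a $\mu\times m$ matrix with the $m\times m$ matrix $(G_{i\,j\,l(r)}F_{jr})_{j,r}$. By (\ref{eq:rect}), it takes $\lesssim m^2$ operations. Packets of $\mu$ clusters with the same value of $l(r)$ are removed in the same way, with $G$ now absorbed into the left factor. A slice has at most $2m/\mu$ packets.

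Afterwards, each value of $i(x)$ or $l(r)$ occurs fewer than $\mu$ times. The rest of the slice thus splits into at most $\mu^2$ simple slices, and (\ref{eq:simple}) applies $\mu^2$ times. The total is
\begin{equation*}
  \lesssim m^3B\bigl(\mu^{-1}+\mu^2H^{-\delta}\bigr)\lesssim m^3BH^{-\delta/3},
\end{equation*}
which proves (\ref{eq:H}).
\end{proof}

To turn samples into approximations, we use a result of Tropp, Yurtsever, Udell, and Cevher \cite[Theorem~4.3]{TYUC17}. Let $\tau_k(S)$ be the Frobenius distance of a matrix $S$ from the matrices of rank at most $k$. Let $\Omega$ and $\Psi$ be independent standard Gaussian matrices with $2k+1$ and $4k+3$ columns, and let $Q$ be the orthogonal factor of a thin QR factorization of $S\Omega$. Then
\begin{equation}\label{eq:tyuc}
  \widehat S:=Q(\Psi^*Q)^\dagger\Psi^*S
  \quad\text{satisfies}\quad
  \mathbb E\|S-\widehat S\|_F^2\le4\tau_k(S)^2 .
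\end{equation}
Matrices that are too small are padded with zeros. As in \cite{BO19}, we assume that truncating a factorized $b\times b$ matrix of rank $\OO(k)$ takes $\OO(k^2b)$ operations.

\begin{theorem}[Matrix multiplication]\label{th:mul}
Let $X$, $Y$, and $Z$ have local rank $k$ on an $m$-local block tree, let $\gamma$ be given by (\ref{eq:gamma}), and let $\epsilon>0$. A randomized algorithm with
\begin{equation*}
  \OO\bigl(m^{\gamma+\epsilon}\,k^3(p+1)^3\,n\bigr)
\end{equation*}
operations returns an $\HH$-matrix $\widetilde Z$ of local rank $k$ that equals $Z+XY$ in the nearfield and satisfies
\begin{equation*}
  \mathbb E\,\bigl\|(Z+XY-\widetilde Z)|_{t\times r}\bigr\|_F\le5\,\tau_k\bigl((Z+XY)|_{t\times r}\bigr)
\end{equation*}
for every admissible leaf $(t,r)$. The nearfield is computed by a circuit.

If the tree is a system tree and $X$ and $Y$ are given by rank-$k$ factorizations for all pairs of components, $\gamma$ can be replaced by $\theta-2$. No algebraic algorithm computes the nearfield for these inputs with a smaller exponent.
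\end{theorem}
\begin{proof}
For each cluster $t$ we draw independent matrices $\Omega_t$ and $\Psi_t$ as in (\ref{eq:tyuc}). We split $X$ and $Y$ into layers and apply Lemma~\ref{le:sample} to every pair of layers, every level containing leaves, and every column of the matrices $\Omega_r$. On level $p$ we also use the $k$ unit vectors, which yields the nearfield. Since the transposed tree is local with the same groups, we can treat $Y^*X^*$ and the matrices $\Psi_t$ in the same way. This makes $\OO(k^3(p+1)^3)$ applications of the lemma.

After adding the contributions of $Z$, we know $S\Omega_r$ and $\Psi_t^*S$ for every admissible leaf $S=(Z+XY)|_{t\times r}$. We form $\widehat S$ and return its best rank-$k$ approximation $\widetilde S$. These steps take $\OO(mk^2(p+1)n)$ operations. We have
\begin{equation*}
  \|S-\widetilde S\|_F\le\|S-\widehat S\|_F+\tau_k(\widehat S)\le2\|S-\widehat S\|_F+\tau_k(S),
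\end{equation*}
and (\ref{eq:tyuc}) gives the error estimate.

In the special case, $X$ and $Y$ are sums of $k$ layers of level $\log_2m$, and all leaves lie on finer levels. The second part of Lemma~\ref{le:sample} gives the exponent $\theta-2$. The test problem for the multiplication has this form, so Theorem~\ref{th:general} gives the matching lower bound.
\end{proof}

As in \cite{BO19}, the cost of the triangular algorithms follows from that of the multiplication. Here, too, the statement concerns the work and not the accumulated truncation error.

\begin{corollary}[Triangular algorithms]
Consider ``lrdecomp'', ``linvert'', ``rinvert'', and ``lrinvert'' of \cite{BO19}, including their triangular solves, on a system tree. Replace every call to ``addmul'' for clusters of at least two components by the algorithm of Theorem~\ref{th:mul}. Then each of the four algorithms takes $\OO(\Csp^{\gamma+\epsilon}k^3(p+1)^3n)$ operations.
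\end{corollary}
\begin{proof}
Outside of ``addmul'', the recursions visit every block a bounded number of times, and every visit makes at most two calls to ``addmul'' for sons of its clusters. There are thus $\OO((m/m')^2)$ calls for clusters of $m'$ components. The matrices in such a call belong to the system tree with $m'$ components and dimension $m'q$. Since $\gamma\ge3/2$, summing over the powers of two $m'$ gives
\begin{equation*}
  \sum_{m'}(m/m')^2\,(m')^{\gamma+\epsilon}\,k^3(p+1)^3\,m'q
  =\OO\bigl(m^{\gamma+\epsilon}k^3(p+1)^3n\bigr).
\end{equation*}
The remaining work consists of $\OO(m^2)$ operations on submatrices for single components, whose sparsity constant is $2$. By \cite{BO19}, each of them takes $\OO(k^2(p+1)^2q)$ operations, for a total of $\OO(mk^2(p+1)^2n)$.
\end{proof}

\end{document}
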